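\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\wh}{\widehat}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gr}{\mathsf{G}}
\newcommand{\given}{\,|\,}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\pa}{pa}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{cond}{Condition}
\newtheorem{ex}{Example}

\title{A short proof of the sample complexity bound for learning nonparametric causal graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao, Ding and Aragam proved that their NPVAR algorithm recovers the layers of a nonparametric directed acyclic graph (DAG) with equal residual variances, with failure probability controlled by the risk of an arbitrary regression estimator. We give a self-contained proof of this theorem in about a page. It compares the fitted and true regression functions on the same sample points, which removes the need for a concentration bound for the fitted function. One identity, two second moments and one application of Markov's inequality then suffice. The argument gives an absolute constant, allows unbounded estimators, and applies without sample splitting if the risk is measured in sample.
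\end{abstract}

\section{Introduction}
\label{sec:intro}

Many methods for learning causal graphs use a regression procedure as a black box. For such a method one would like a guarantee that depends on the procedure only through its mean squared error. The main theorem of \citet[Theorem~4.1]{gao2020} is a guarantee of this kind. Suppose that a DAG has $d$ nodes, $r$ layers and equal residual variances, and that each regression has mean squared error at most $\delta^2$. Then their algorithm NPVAR, run with a threshold $\eta$ below half the variance gap, finds every layer except with probability of order $rd\,\delta^2/\eta^2$.

In this paper, we give a simpler proof of this theorem. Most of the work in the original goes into the empirical mean of $\wh f^{\,2}$, where $\wh f$ is an estimate of a regression function $f$. Writing $P_n$ and $P$ for the empirical and population means, there are two routes from this quantity to its target:
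\[
P_n\wh f^{\,2}\;\longrightarrow\;P\wh f^{\,2}\;\longrightarrow\;Pf^2
\qquad\text{or}\qquad
P_n\wh f^{\,2}\;\longrightarrow\;P_nf^2\;\longrightarrow\;Pf^2.
\]
The original proof takes the first, which requires concentration for the random function $\wh f^{\,2}$. This brings in fourth moments of $\wh f$, a uniform bound on $\wh f$, and independence between fitting and evaluation. We take the second. Its first step is deterministic, and its second step does not involve the estimator.

\paragraph{Contributions}
\begin{itemize}
\item We prove the theorem for the same algorithm, with the same dependence on $r,d,\delta,\eta$ and an absolute constant (Theorem~\ref{thm:main}). The whole proof is in Appendix~\ref{app:proof}. Section~\ref{sec:sample} explains how the printed statement must be read.
\item The proof does without the moment comparison, $L^p$ interpolation and quartic inequalities of the original (Lemmas C.5--C.7 there) and the deviation bounds built on them (C.1--C.3). It also avoids the product of conditional probabilities in Proposition~C.4.
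\item The boundedness and consistency assumptions on the estimator, and the lower bound on $\eta$, turn out to be unnecessary. A sharper bound for small $\eta$ and a version without sample splitting follow in a few lines (Corollaries~\ref{cor:eta} and~\ref{cor:nosplit}).
\end{itemize}

\paragraph{Related work}
Identifiability under equal variances goes back to \citet{peters2014}, and algorithms that order nodes by variance to \citet{ghoshal2017} and \citet{chen2019}. The nonparametric model, the algorithm and the theorem considered here are due to \citet{gao2020}, as is the observation that errors below $\eta/2$ suffice to separate a layer. Later work treats other algorithms or particular function classes: conditional entropies \citep{gao2021}, Bregman scores under H\"older smoothness \citep{rajendran2021}, and kernel ridge regression \citep{deng2025}. We are not aware of another proof of the theorem for general estimators.

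Our tools are standard. Comparing a statistic with its oracle version by Cauchy--Schwarz, so that only the regression error at the sample points matters, is a familiar device; we know it from the analysis of the generalised covariance measure by \citet{shah2020}. Proving that a recursive algorithm is correct on one event fixed in advance is the usual approach for linear models \citep{chen2019,gao2022}. \citet[Appendix~C.3]{balakrishnan2023} give a short bias--variance calculation for a closely related plug-in estimator. It could be used to shorten the original proof, but it follows the first route above and so still needs the variance of $\wh f^{\,2}$, which $\delta$ does not control.

\paragraph{Notation}
We write $[d]=\{1,\ldots,d\}$ and $X_A=(X_k)_{k\in A}$. The observations $X^{(1)},\ldots,X^{(n)}$, with $n\ge2$, are independent copies of $X=(X_1,\ldots,X_d)$. The vector $X$ itself is independent of the observations.

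\section{Background}
\label{sec:background}

Let $\gr$ be a DAG on $[d]$ with parent sets $\pa(\ell)$. Throughout, $X$ is Markov with respect to $\gr$: given $X_{\pa(\ell)}$, the variable $X_\ell$ is independent of its non-descendants.

\paragraph{Layers}
Put $A_0=\emptyset$. While $A_j\ne[d]$, let
\[
L_{j+1}=\{\ell\notin A_j:\pa(\ell)\subset A_j\},\qquad A_{j+1}=A_j\cup L_{j+1}.
\]
By acyclicity each layer is nonempty, so $A_r=[d]$ for some $r\le d$. The object to be learned is $L(\gr)=(L_1,\ldots,L_r)$.

\paragraph{Residual variances}
A \emph{pair} will always mean $(\ell,j)$ with $0\le j<r$ and $\ell\notin A_j$. There are at most $rd$ pairs. For each of them, put $f_{\ell j}(X_{A_j})=\E[X_\ell\given X_{A_j}]$ and
\begin{equation}
\label{eq:resvar}
\sigma_{\ell j}^2:=\E\var(X_\ell\given X_{A_j})
=\E(X_\ell-f_{\ell j})^2
=\E(X_\ell^2-f_{\ell j}^2).
\end{equation}

\section{The algorithm}
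\label{sec:alg}

NPVAR works in stages $j=0,1,\ldots$, and stage $j$ evaluates its scores on a set $I_j\subset[n]$ of observations. Here $I_0=[n]$, and for $j\ge1$ the set $I_j$ is a random half of $[n]$, of size $\lceil n/2\rceil$. We may suppose that all these sets, and any random seeds used by the estimator, are drawn in advance and independently of the data. Let $P_j$ denote the average over the observations in $I_j$.

The score of a node $\ell$ given a set $A$ is
\[
s_j(\ell,A)=P_j\big[X_\ell^2-\wh f(X_A)^2\big].
\]
For $j\ge1$, the function $\wh f$ is the chosen regression estimate of $\E[X_\ell\given X_A]$, fitted on the observations outside $I_j$. For $j=0$, the set $A$ is empty and $\wh f$ is the sample mean of $X_\ell$, so the score is the sample variance. In this notation, Algorithm~2 of \citet{gao2020} is Algorithm~\ref{alg:npvar}.

\begin{algorithm}[ht]
\caption{NPVAR \citep{gao2020}}
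\label{alg:npvar}
\textbf{Input:} the observations and a threshold $\eta>0$.
\begin{enumerate}
\item Start with $\wh A_0=\emptyset$.
\item For $j=0,1,\ldots$, while $\wh A_j\ne[d]$, put
\[
\wh L_{j+1}=\Big\{\ell\notin\wh A_j:\ s_j(\ell,\wh A_j)<\eta+\min_{k\notin\wh A_j}s_j(k,\wh A_j)\Big\},
\qquad \wh A_{j+1}=\wh A_j\cup\wh L_{j+1}.
\]
\item Output $\wh L=(\wh L_1,\wh L_2,\ldots)$.
\end{enumerate}
\end{algorithm}

For each pair, let $\wh\sigma_{\ell j}^2=s_j(\ell,A_j)$ and let $\wh f_{\ell j}$ be the fit that appears in this score. Both use the \emph{true} set $A_j$, and they are defined whether or not the algorithm reaches that set.

\section{Sample complexity}
\label{sec:sample}

We need two conditions, which are Conditions 1(a) and 2 of \citet{gao2020}.

\begin{cond}[Boundedness]
\label{cond:bdd}
$X$ takes values in $[0,1]^d$.
\end{cond}

\begin{cond}[Equal residual variances]
\label{cond:eq}
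$\E\var(X_\ell\given X_{\pa(\ell)})=\sigma^2$ for every $\ell\in[d]$.
\end{cond}

\begin{thm}
\label{thm:main}
Suppose that Conditions~\ref{cond:bdd} and~\ref{cond:eq} hold, and that $\sigma_{\ell j}^2\ge\sigma^2+\Delta$ for every pair with $\ell\notin L_{j+1}$. Put
\[
\delta^2=\max_{(\ell,j)}\E\big(\wh f_{\ell j}(X_{A_j})-f_{\ell j}(X_{A_j})\big)^2.
\]
If $0<\eta\le\Delta/2$, then
\[
\pr\big(\wh L=L(\gr)\big)\ge1-136\,\frac{\delta^2}{\eta^2}\,rd.
\]
\end{thm}

The proof is in Appendix~\ref{app:proof}. The original theorem has further hypotheses, including $\eta>\delta\sqrt d$, and its conclusion is written $\pr(\wh L=L(\gr))\gtrsim1-rd\,\delta^2/\eta^2$. Our statement makes three of its conventions explicit.
\begin{enumerate}
\item[(i)] The gap is required only outside $L_{j+1}$, as in the original proof. The printed statement asks for it at every $\ell\notin A_j$, which is impossible because $\sigma_{\ell j}^2=\sigma^2$ on $L_{j+1}$.
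\item[(ii)] The constant hidden in $\gtrsim$ multiplies the failure probability, again as in the original proof.
\item[(iii)] The maximum defining $\delta^2$ runs over all stages, including $j=0$, where the risk is $\var(X_\ell)/n$. If $\delta_+^2$ denotes the maximum over $j\ge1$ only, then $\delta^2\le\max\{\delta_+^2,1/(4n)\}$. This matches the quantity $\delta_+^2+1/n$ that arises in the original proof (Appendix~C.3 there).
\end{enumerate}
Appendix~\ref{app:ex} shows that the statement becomes false if the constant is moved outside or if $\delta$ is replaced by $\delta_+$.

Any regression rate now gives a sample size. For example, for bounded data in dimension $p$ and a Lipschitz regression function, the naive kernel estimator with $m$ observations and bandwidth $m^{-1/(2+p)}$ has risk $O(m^{-2/(2+p)})$ \citep[Theorem~5.2]{gyorfi2002}. If every $f_{\ell j}$ is Lipschitz, it follows that $\delta^2\le Kn^{-2/(2+d)}$, where $K$ depends on $d$ and the Lipschitz constants. Substitution gives the sample size in Corollary~4.2 of \citet{gao2020}.

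\begin{cor}
\label{cor:lip}
In the setting of Theorem~\ref{thm:main}, suppose that $\delta^2\le Kn^{-2/(2+d)}$. Then $\wh L=L(\gr)$ with probability at least $1-\eps$ whenever $n\ge\big(136Krd/(\eta^2\eps)\big)^{1+d/2}$.
\end{cor}

\paragraph{Small thresholds}
A node needs a score accurate to order $\eta$ only at the stage where it is selected. At earlier stages, accuracy of order $\Delta$ is enough. This removes the factor $r$ from the term involving $\eta$.

\begin{cor}
\label{cor:eta}
In the setting of Theorem~\ref{thm:main},
\[
\pr\big(\wh L\ne L(\gr)\big)\le136\,\delta^2d\,\Big(\frac1{\eta^2}+\frac{4(r-1)}{\Delta^2}\Big).
\]
\end{cor}

\paragraph{Sample splitting}
\citet{gao2020} remark that they split the sample only for the sake of the analysis. In our proof, splitting serves only to equate the expected error on the evaluation points with the risk at a new point.

\begin{cor}
\label{cor:nosplit}
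Suppose that every stage uses all $n$ observations for both fitting and evaluation. Then Theorem~\ref{thm:main} and Corollary~\ref{cor:eta} hold with the in-sample risk $\delta^2=\max_{(\ell,j)}\E P_j(\wh f_{\ell j}-f_{\ell j})^2$.
\end{cor}

Corollaries~\ref{cor:eta} and~\ref{cor:nosplit} are proved in Appendix~\ref{app:cor}.

\section{Discussion}
\label{sec:disc}

The estimator enters the proof through a single number for each pair, its empirical squared error. The only variance we compute is that of an average of a fixed bounded function. This is why no regularity of the estimator is needed.

The proof also never conditions on the success of earlier stages. The original bounds such conditional probabilities using unconditional deviation estimates, a step that needs further justification because the stages share their data. Defining the scores at the true sets $A_j$ in advance makes that step unnecessary.

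As in the original, the variance gap is a hypothesis and the conclusion concerns the layers. Recovering the edges requires a further variable selection step, which we do not analyze.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

\paragraph{An identity}
Fix a pair and abbreviate $Y=X_\ell$, $f=f_{\ell j}(X_{A_j})$ and $\wh f=\wh f_{\ell j}(X_{A_j})$. Both $Y$ and $f$ lie in $[0,1]$. Define the sampling error and the regression error by
\[
U=U_{\ell j}=P_j(Y^2-f^2)-\sigma_{\ell j}^2,
\qquad
R=R_{\ell j}=\big(P_j(\wh f-f)^2\big)^{1/2}.
\]
Expanding $\wh f^{\,2}$ about $f$ and applying Cauchy--Schwarz gives, for every sample,
\begin{equation}
\label{eq:identity}
|\wh\sigma_{\ell j}^2-\sigma_{\ell j}^2|
=\big|U-2P_j[f(\wh f-f)]-R^2\big|
\le|U|+2R+R^2.
\end{equation}

\paragraph{Two second moments}
First, $\E R^2$ equals the risk of $\wh f$, so $\E R^2\le\delta^2$. For $j\ge1$ this is because the evaluation points are independent of the fit, and for $j=0$ because $\wh f-f$ is a constant function. In particular, the pair $(\ell,0)$ gives $\var(Y)/n\le\delta^2$.

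Second, by \eqref{eq:resvar}, $U$ is a centered average of at least $n/2$ independent copies of $Y^2-f^2$. Since $|Y^2-f^2|\le2|Y-f|$,
\[
\E U^2\le\frac8n\,\E(Y-f)^2\le\frac8n\var(Y)\le8\delta^2.
\]
Hence
\begin{equation}
\label{eq:moment}
\E(|U|+3R)^2\le2\,\E U^2+18\,\E R^2\le34\,\delta^2.
\end{equation}
By Markov's inequality, the event
\[
\sum_{(\ell,j)}\big(|U_{\ell j}|+3R_{\ell j}\big)^2<\frac{\eta^2}4
\]
has probability at least $1-136\,rd\,\delta^2/\eta^2$. We show that $\wh L=L(\gr)$ on this event.

\paragraph{Recovering the layers}
Every pair has $|U|+3R<\eta/2$. It also has $R\le1$. For $j=0$ this holds because both means lie in $[0,1]$. For $j\ge1$ there is a second layer, so the gap condition forces $\eta<\Delta\le1$. Therefore \eqref{eq:identity} gives $|\wh\sigma_{\ell j}^2-\sigma_{\ell j}^2|<\eta/2$ for every pair.

Suppose that $\wh A_j=A_j$ for some $j<r$, as is true for $j=0$. Stage $j$ then uses the scores $\wh\sigma_{\ell j}^2$. If $\ell\in L_{j+1}$, the set $A_j$ contains all the parents of $\ell$ and none of its descendants, so $\sigma_{\ell j}^2=\sigma^2$ by the Markov property and Condition~\ref{cond:eq}. Every other remaining node has $\sigma_{\ell j}^2\ge\sigma^2+2\eta$. Thus
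\begin{equation}
\label{eq:separate}
|\wh\sigma_{\ell j}^2-\sigma^2|<\frac\eta2\quad(\ell\in L_{j+1}),
\qquad
\wh\sigma_{\ell j}^2>\sigma^2+\frac{3\eta}2\quad(\ell\notin A_{j+1}).
\end{equation}
Since $L_{j+1}$ is nonempty, the scores less than $\eta$ above the minimum are exactly those of $L_{j+1}$. So $\wh L_{j+1}=L_{j+1}$ and $\wh A_{j+1}=A_{j+1}$. By induction the algorithm finds $L_1,\ldots,L_r$ and stops. \qed

\section{Proofs of Corollaries~\ref{cor:eta} and~\ref{cor:nosplit}}
\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:eta}]
Require $|U|+3R<\eta/2$ for the $d$ pairs with $\ell\in L_{j+1}$, and $|U|+3R<\Delta/4$ for the others, of which there are at most $(r-1)d$. By \eqref{eq:moment}, Markov's inequality and a union bound, this fails with probability at most
\[
34\,\delta^2\Big(\frac{4d}{\eta^2}+\frac{16(r-1)d}{\Delta^2}\Big).
\]
When it holds, $R\le1$ as before, and \eqref{eq:separate} follows from \eqref{eq:identity} because $3\Delta/4\ge3\eta/2$. The induction is unchanged.
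\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nosplit}]
Independence between the fit and the evaluation points was used only to show $\E R^2\le\delta^2$, which now holds by definition.
\end{proof}

\section{Remarks on the statement}
\label{app:ex}

\paragraph{The sample variance}
We used the divisor $n$ at stage $0$, but the results hold unchanged with the divisor $n-1$. That choice adds $v/(n-1)$ to the score $v\in[0,1/4]$. The added term has second moment at most $\E v/(4(n-1)^2)\le\delta^2/4$. Stage $0$ uses all $n$ observations, so $\E U^2\le4\delta^2$ there. Including the added term in $U$ leaves $\E U^2\le(2\delta+\delta/2)^2\le8\delta^2$, which is all the proof needs.

\paragraph{The constant and the first stage}
The following example shows that conventions (ii) and (iii) of Section~\ref{sec:sample} are necessary. It is not used in any of the proofs above.

\begin{ex}
Let $z_1,z_2,z_3$ be independent and uniform on $\{-1/8,1/8\}$, and put
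\[
X_1=\tfrac34+z_1,\qquad X_2=X_1+z_2,\qquad X_3=\tfrac32-X_1+z_3.
\]
Then $d=3$, $r=2$ and $\sigma^2=1/64$, and we may take $\Delta=1/100$. Suppose the fits are $\wh f_{21}=f_{21}+b$ and $\wh f_{31}=f_{31}-b$. Since $f_{21}+f_{31}=3/2$,
\[
\wh\sigma_{31}^2-\wh\sigma_{21}^2=3b+2P_1(f_{31}z_3-f_{21}z_2).
\]
The last term, multiplied by $\sqrt n$, has a nondegenerate centered normal limit. Success requires the left side to be smaller than $\eta$ in absolute value. The probability of success therefore tends to $0$ in both of the following cases.
\begin{itemize}
\item Take $b=n^{-1/4}$ and $\eta=5b/2$. Then $\delta\sqrt d<\eta<\Delta/2$ for large $n$, and $1-rd\,\delta^2/\eta^2\to1/25$. So there is no lower bound of the form $c(1-rd\,\delta^2/\eta^2)$ with $c>0$.
\item Take $b=0$ and $\eta=1/n$. Then $\delta_+/\eta\to0$, so $\delta$ cannot be replaced by $\delta_+$.
\end{itemize}

The same happens for a bounded and consistent estimator, as required by Condition~3 of \citet{gao2020}. Following Hodges' construction, start from a universally consistent nearest neighbour estimator \citep{stone1977}. Override it whenever the empirical law of the training data is within $n^{-1/4}$ in total variation of the law of $(X_1,X_2)$ or of $(X_1,X_3)$. In that case return the corresponding function above, set to zero outside $[0,1]$. Under any other law the probability of an override tends to zero, so consistency is preserved. Under these two laws, Hoeffding's inequality shows that the override occurs except with probability $e^{-\Omega(\sqrt n)}$, so the limits above are unaffected.
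\end{ex}

\end{document}
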